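\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{On the Number of Runs in an Efficient Pilot Experiment for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pilot design for a generalized linear model (GLM) should be efficient for many links, bases and coefficients at once.
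Li and Deng bounded its loss of L-efficiency, relative to a target distribution, by a discrepancy times a variation.
With their kernel, this bound is uninformative for every design unless the number of runs is exponential in the number $d$ of factors.
We prove a new bound for designs formed by polygons inscribed in ellipses.
For the uniform target, logit, probit and complementary log-log links, non-rare outcomes, main effects of norm at most $B$, and $O(d)$ further terms of bounded total size, one design with $n$ runs loses a fraction $O((dB/n)^{\gamma})$ of the efficiency, for any fixed $\gamma<1/2$.
Lower bounds for arbitrary designs show that $dB$ is the exact order of the required number of runs, and that the exponent $1/2$ cannot be exceeded.
Independent random sampling does not attain this order.
\end{abstract}

\section{Introduction}\label{sec:intro}
A pilot experiment with a non-normal response is planned before the link function, the terms of the predictor and their coefficients are known.
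Let the design variable $x$ range over $\Omega=[-1,1]^d$.
A GLM is specified by $M=(h,g,\beta)$, where $h$ is the link, $g$ is a vector of basis functions, $\eta=\beta^\top g$ is the predictor, and $\mu=h^{-1}(\eta)$ is the mean of the response $Y$.
We regard the weight $w=[\var(Y)h'(\mu)^2]^{-1}$ as a function of the value of the predictor.
A design $\xi$ is a probability measure on $\Omega$, and an exact design with $n$ runs is the empirical distribution of $n$ points. The information matrix is
\[
\mI(\xi;M)=\int_\Omega w(\eta)\,gg^\top\dif\xi .
\]
For a nonzero positive semidefinite matrix $\mL$, the L-efficiency is
\[
\eff_{\rm L}(\xi;M)=\frac{\inf_{\xi'}\tr[\mI(\xi';M)^{-1}\mL]}{\tr[\mI(\xi;M)^{-1}\mL]} .
\]
Given a target distribution $F$, define the \emph{loss} $\Delta(\xi;M)$ as the least $\Delta\ge0$ with $\mI(\xi;M)\succeq(1-\Delta)\mI(F;M)$. Since inversion reverses the Loewner order, it is also the least $\Delta\ge0$ such that
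\begin{equation}\label{eq:loss}
\eff_{\rm L}(\xi;M)\ge(1-\Delta)\eff_{\rm L}(F;M)\qquad\text{for all }\mL .
\end{equation}

The main theorem of Li and Deng \cite{LD} states that
\begin{equation}\label{eq:LD}
\Delta(\xi;M)\le D(\xi;F)\,V_M .
\end{equation}
Here $D$ is a kernel discrepancy, and $V_M$ is the largest reproducing kernel seminorm of $w(\eta)p^2$ over the $p$ in the span of $g$ with $\int w(\eta)p^2\dif F=1$.
An earlier result of this kind, for linear models, is in \cite{HL}.
Inequality \eqref{eq:LD} does not say how many runs are needed. With the kernel used in \cite{LD} and the uniform target, its right side exceeds one for linear regression unless $n$ is exponential in $d$. For fixed $d$ and logistic models with slopes of norm $B$, it can exceed one unless $n\ge c_dB^{d+1/2}$.

The best other guarantees that we know concern independent samples.
The theory of relative approximations \cite{LLS,HS} shows that $O(dB\varepsilon^{-2}\log B)$ points reproduce, within a factor $1\pm\varepsilon$, the mass of every slab of mass at least $1/B$.
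Chardon, Lerasle and Mourtada \cite{CLM} bound the logistic information matrix from below near one given coefficient vector. They need order $dB$ points for Gaussian covariates, and lose powers of $\log B$ for log-concave covariates.
In the other direction, Braess and Dette \cite{BD} showed that the support of maximin designs can grow without bound with the parameter region.

In this work we place the runs along closed curves. A curve that crosses a thin slab always spends some time in it, whereas independent points may all miss it.
This leads to a bound with the product form of \eqref{eq:LD}, in which the model factor stays bounded as $d$ and $B$ grow.
As a result, order $dB$ runs retain any fixed fraction of the efficiency of the uniform target, simultaneously over links, bases and coefficient vectors, and no design does so with fewer.
For a model space with uncertain interactions we also determine the dependence on the loss $\varepsilon$: the least number of runs is $dB\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$, uniformly in $B\ge1$ and $d\ge\varepsilon^{-2}$.

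Section \ref{sec:main} introduces the designs and proves the upper and lower bounds.
Section \ref{sec:examples} compares them with \eqref{eq:LD} and with random designs.
Section \ref{sec:discussion} discusses what remains open. Two longer derivations are in the appendix.

\section{Polygon Design and Its L-Efficiency}\label{sec:main}
Let $\cP$ be a linear space of polynomials of degree at most $k$ that contains the affine functions and has dimension at most $l$.
We say that $M$ is \emph{based on} $\cP$ if the entries of $g$ are linearly independent elements of $\cP$, the weight $w$ is positive and smooth on the interval $\eta(\Omega)$, and every set $\{y\in\eta(\Omega):w(y)>\tau\}$ is a union of at most two intervals.
The last condition holds for all monotone and all unimodal weights.

Fix $q\in(1,2)$ and an integer $r\ge1$, and put $\gamma=1-1/q\in(0,1/2)$.
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $k,q,r$ and on the constant $A$ of Section \ref{sec:choice}. In particular they do not depend on $d,l,B$ or $n$.
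The norm $\|\cdot\|_a$ is the $L^a$ norm of a random variable. Functions on $\Omega$ under $\E$, $\PP$ or $\|\cdot\|_a$ are evaluated at $X\sim F$.

\subsection{Section Discrepancy Compares a Family of Ellipses with $F$}
We consider the two targets of \cite{LD}. Let $Z\in\mathbb C^d$ have independent coordinates.
For the arcsine target, let $Z_j$ be uniform on the unit circle.
For the uniform target, let $Z_j$ be the projection on $\mathbb C=\R^2$ of a uniform point of the unit sphere in $\R^3$.
In both cases $X=\operatorname{Re}Z$ has law $F$, and $e^{\mathrm i\theta}Z$ has the same law as $Z$.
The uniform case is Archimedes' theorem, which was used for cubature in \cite{Ku}.

If $\max_j|z_j|\le1$, the curve $x_z(\theta)=\operatorname{Re}(e^{\mathrm i\theta}z)$ is a possibly degenerate ellipse in $\Omega$.
For $p\in\cP$, the function $p_z(\theta)=p(x_z(\theta))$ is a trigonometric polynomial of degree at most $k$.
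Given such vectors $z^{(1)},\dots,z^{(m)}$, the \emph{polygon design} has the $mN$ runs
\[
x_{z^{(i)}}(2\pi j/N),\qquad 1\le i\le m,\quad 1\le j\le N .
\]
Regular polygons are classical components of rotatable designs \cite{BH}.

For $u\in\R^d\setminus\{0\}$, $t\in\R$ and $f\ge0$ on $\Omega$, define
\[
S_{u,t}f(z)=\frac1{2\pi\sqrt{|u^\top z|^2-t^2}}\sum_{\theta\in[0,2\pi):\,u^\top x_z(\theta)=t}f(x_z(\theta))
\]
if $|u^\top z|>|t|$, and $S_{u,t}f(z)=0$ otherwise.
The sum is over the two crossings of a hyperplane, and the square root is the speed of $u^\top x_z$ there. A change of variables gives
\begin{equation}\label{eq:area}
\int_\R S_{u,t}f(z)\dif t\le\frac1{2\pi}\int_0^{2\pi}f(x_z(\theta))\dif\theta,
\qquad
\int_\R\E S_{u,t}f(Z)\dif t=\E f,
\end{equation}
with equality in the first relation unless $u^\top z=0$.

A \emph{test function} is a function of the form
\[
T(z)=\one\{\max_\theta|\eta_z'(\theta)|\le\Lambda\}\;S_{u,t}\big(p^2\one_\Gamma(\eta)\big)(z),
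\]
where $\eta,p\in\cP$, $\Lambda>0$, and $\Gamma$ is a union of at most two bounded intervals.
The \emph{section discrepancy} $\cD$ of $z^{(1)},\dots,z^{(m)}$ is the least nonnegative number such that
\begin{equation}\label{eq:disc}
\frac1m\sum_{i=1}^mT(z^{(i)})\ge\E T(Z)-\cD\,\|T(Z)\|_q
\end{equation}
for every test function with $\|T(Z)\|_q<\infty$.
It depends on $\cP$, but not on the link or the coefficients. It is one-sided, because a surplus of information does no harm.
A related planar quantity, which counts the crossings of curves with lines, is Steinerberger's Buffon discrepancy \cite{St}.

\subsection{Section Discrepancy Controls L-Efficiency}
Call a convex function $\lambda\ge1$ on $\eta(\Omega)$ \emph{admissible} if
\[
|w^{(j)}(v)|\le\lambda(y)^jw(v)\qquad\text{for }1\le j\le r\text{ and }v,y\in\eta(\Omega)\text{ with }|v-y|\le2 .
\]
A large constant is always admissible. Define the size of the predictor by $B_M=1+\|\eta-\E\eta\|_r$, and the \emph{section variation} by
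\begin{equation}\label{eq:var}
\cV_M=\inf_{u,\lambda}\sup_p\left\{\E\big[w(\eta)\lambda(\eta)^rp^2\big]+\int_0^\infty\!\!\int_\R\big\|S_{u,t}\big(p^2\one\{w(\eta)>\tau\}\big)(Z)\big\|_q\dif t\dif\tau\right\}.
\end{equation}
Here $\lambda$ is admissible, and $p$ ranges over the span of $g$ subject to $\E[w(\eta)p^2]=1$. Note that $\cV_M\ge1$.

\begin{thm}\label{thm:main}
Let $F$ be the uniform or the arcsine target, and let $\xi$ be any polygon design with $N$ runs on each ellipse and section discrepancy $\cD$.
For every model $M$ based on $\cP$ and every $\mL$,
\begin{equation}\label{eq:main}
\eff_{\rm L}(\xi;M)\ge\left[1-\Big(\cD+C\,(B_M/N)^{r\gamma/3}\Big)\cV_M\right]\eff_{\rm L}(F;M).
\end{equation}
\end{thm}

The proof uses a one-sided comparison of a polygon with its ellipse, which is derived in the appendix.

\begin{lem}\label{lem:polygon}
Let $\lambda$ be admissible, $K,\Lambda\ge1$, $p\in\cP$ and $\max_\theta|\eta_z'(\theta)|\le\Lambda$. Then
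\[
\frac1N\sum_{j=1}^N\big(w(\eta_z)p_z^2\big)\Big(\frac{2\pi j}N\Big)\ge\Big[1-C\Big(\frac{K\Lambda}N\Big)^r\Big]_+\frac1{2\pi}\int_0^{2\pi}w(\eta_z)\one\{\lambda(\eta_z)\le K\}\,p_z^2\dif\theta .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\cV_M\ge1$, we may assume $N\ge B_M$.
Fix $u,\lambda$ for which the supremum $\cV$ in \eqref{eq:var} is finite, and fix $p$ in the span of $g$ with $\E[w(\eta)p^2]=1$. Put
\[
K=(N/B_M)^{1/3},\qquad\Lambda=KB_M,\qquad\chi(z)=\one\{\max_\theta|\eta_z'(\theta)|\le\Lambda\}.
\]
Bounding the Fourier coefficients gives $\max|\eta_z'|\le C\int_0^{2\pi}|\eta_z-\E\eta|\dif\theta$.
By rotation invariance and the inequalities of Jensen and Markov, $\PP(\chi(Z)=0)\le CK^{-r}$.

The set $\Gamma_\tau=\{y\in\eta(\Omega):w(y)>\tau,\ \lambda(y)\le K\}$ is a union of at most two intervals. Hence $T_{t,\tau}=\chi\,S_{u,t}(p^2\one_{\Gamma_\tau}(\eta))$ is a test function.
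We have $w\one\{\lambda\le K\}=\int_0^\infty\one_{\Gamma_\tau}\dif\tau$ and $K\Lambda/N=1/K$. So Lemma \ref{lem:polygon} and \eqref{eq:area} give
\begin{equation}\label{eq:step}
\int w(\eta)p^2\dif\xi\ge[1-CK^{-r}]_+\int_0^\infty\!\!\int_\R\frac1m\sum_{i=1}^mT_{t,\tau}(z^{(i)})\dif t\dif\tau .
\end{equation}
Let $Q(t,\tau)$ be the norm under the double integral in \eqref{eq:var}. It is finite almost everywhere. By \eqref{eq:disc} and H\"older's inequality,
\[
\frac1m\sum_{i=1}^mT_{t,\tau}(z^{(i)})\ge\E S_{u,t}\big(p^2\one_{\Gamma_\tau}(\eta)\big)(Z)-\big(\cD+CK^{-r\gamma}\big)Q(t,\tau).
\]
By \eqref{eq:area}, the first term on the right integrates to
\[
\E\big[w(\eta)\one\{\lambda(\eta)\le K\}p^2\big]\ge1-K^{-r}\cV .
\]
The integral of $Q$ is at most $\cV$. Therefore the right side of \eqref{eq:step} is at least $1-(\cD+CK^{-r\gamma})\cV$.
As $p$ is arbitrary, $\Delta(\xi;M)\le(\cD+CK^{-r\gamma})\cV$. Take the infimum over $u,\lambda$ and apply \eqref{eq:loss}.
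\end{proof}

In \eqref{eq:main} the choice of ellipses controls $\cD$, and the number of runs per ellipse controls the effect of large coefficients.
Unlike $V_M$, the factor $\cV_M$ involves no mixed derivatives in $x$.
It is always finite. For the arcsine target, take $u=(1,0,\dots,0)^\top$, so that $|u^\top Z|=1$. For the uniform target, see Proposition \ref{prop:var}.

\begin{cor}\label{cor:EI}
The bound \eqref{eq:main} also holds for the EI-efficiency considered in \cite{LD}, and for D-efficiency.
\end{cor}
\begin{proof}
The EI-criterion is an L-criterion. The geometric mean of the eigenvalues is homogeneous of degree one and increasing in the Loewner order, and we have bounded $\Delta(\xi;M)$.
\end{proof}

\subsection{Choice of Ellipses and Number of Runs}\label{sec:choice}
Random ellipses have small section discrepancy once their number is a large multiple of $l$.

\begin{prop}\label{prop:disc}
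Let $m\ge l$ and $0<\delta<1$, and let $z^{(1)},\dots,z^{(m)}$ be independent copies of $Z$. With probability at least $1-\delta$,
\[
\cD\le C\left(\frac{l\log(em/l)+\log(1/\delta)}m\right)^{\gamma}.
\]
\end{prop}
\begin{proof}
Represent $\theta$ by $(\cos\theta,\sin\theta)$. The condition $T(z)>\tau$ is then a first-order formula over the reals in the Fourier coefficients of $\eta_z$, $p_z$ and $u^\top x_z$, the endpoints of $\Gamma$, and $t,\Lambda,\tau$. The formula depends only on $k$ and on which endpoints belong to $\Gamma$.
By the Tarski--Seidenberg theorem, it is a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$.
For fixed $z$ the Fourier coefficients are linear in $(\eta,p,u)$, and there are at most $2l+d+7\le6l$ real parameters in total.
Warren's bound \cite{GJ} says that $s$ polynomials of degree at most $b$ in $v\le s$ variables have at most $(8ebs/v)^v$ sign patterns.
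So the sets $\{T>\tau\}$ cut out at most $\Pi=(Cm/l)^{6l}$ subsets of any $2m$ points.

Let $\PP_m$ be the empirical law of the $z^{(i)}$. Vapnik's relative deviation inequality (see \cite{CGM}) states that, with probability at least $1-\delta$, every set $G$ of such a class satisfies
\[
\PP(G)-\PP_m(G)\le\sqrt{\kappa\,\PP(G)},\qquad\kappa=4\big(\log\Pi+\log(4/\delta)\big)/m .
\]
We integrate over levels, as in \cite{CGM}. After scaling to $\|T(Z)\|_q=1$ we have $\PP(T>\tau)\le\tau^{-q}$, so
\[
\E T(Z)-\frac1m\sum_iT(z^{(i)})\le\int_0^\infty\min\{\tau^{-q},\sqrt\kappa\,\tau^{-q/2}\}\dif\tau=\Big(\frac2{2-q}+\frac1{q-1}\Big)\kappa^{\gamma}.\qedhere
\]
\end{proof}

From now on $F$ is uniform. Fix $A\ge8$. For $B\ge1$, let $\cM(\cP,B)$ consist of the models based on $\cP$ whose predictor can be written as
\[
\eta=\eta_1+\eta_2,\qquad\eta_1\text{ affine with gradient of Euclidean length at most }B,\qquad\|\eta_2\|_2\le A,
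\]
and which have one of two types.
\begin{itemize}
\item \emph{Binary:} the link is logit, probit or complementary log-log, and $1/A\le\E\mu\le1-1/A$.
\item \emph{Flat:} on $\eta(\Omega)$ we have $1/A\le w\le A$ and $|w^{(j)}|\le A^jj!$ for all $j\ge1$.
\end{itemize}
The flat type includes linear regression. Every flat weight arises from a normal response of unit variance with $(h^{-1})'=\sqrt w$.
The following estimates are derived in the appendix.

\begin{prop}\label{prop:var}
(a) For every model based on $\cP$ and every admissible $\lambda$, we have $\cV_M\le C\big(w^*/\E w(\eta)\big)^{2k+2}$, where $w^*=\sup_{\eta(\Omega)}w\lambda^r$.

(b) For every $M\in\cM(\cP,B)$, we have $\cV_M\le C$ and $B_M\le CB$.
\end{prop}

\begin{thm}\label{thm:upper}
Let $0<\gamma_0<1/2$. There is a constant $C=C(k,A,\gamma_0)$ with the following property.
For all $d,l,n$ and $B\ge1$, and every family of at most $e^l$ spaces $\cP$, there is an exact design $\xi$ with $n$ runs such that
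\[
\eff_{\rm L}(\xi;M)\ge\big[1-C\,(lB/n)^{\gamma_0}\big]\eff_{\rm L}(F;M)
\]
for all $\cP$ in the family, all $M\in\cM(\cP,B)$ and all $\mL$.
\end{thm}
\begin{proof}
Choose $q$ with $\gamma>\gamma_0$, then $a\in(0,1)$ with $(1-a)\gamma>\gamma_0$, and then $r\ge3/a$.
By enlarging $C$ we may assume that $\rho=n/(lB)$ is large.
Put $N=\lceil B\rho^a\rceil$ and $m=\lfloor n/N\rfloor\ge l\rho^{1-a}/4\ge l$, and draw $m$ independent ellipses.
Apply Proposition \ref{prop:disc} with $\delta=e^{-2l}$. With probability at least $1-e^{-l}$, we have $\cD\le C\rho^{-\gamma_0}$ for all $\cP$ in the family.
By Proposition \ref{prop:var}(b), $\cV_M\le C$ and $(B_M/N)^{r\gamma/3}\le C\rho^{-\gamma}$.
Theorem \ref{thm:main} bounds the loss of the polygon design by $C\rho^{-\gamma_0}$.
Place the remaining $n-mN<N$ runs anywhere. This adds at most $1/m\le4\rho^{-\gamma_0}$ to the loss.
\end{proof}

The construction needs no optimization. It uses $d,l,B,n$ and $\gamma_0$, but not the spaces $\cP$ themselves.

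\subsection{Limits for Arbitrary Designs}
Let $\cP_0$ be the space of affine functions, and let $\cP_{ij}$ be spanned by $1$ and all $x_a$, $x_ix_a$, $x_jx_a$ with $1\le a\le d$. Put
\[
\cM_1=\cM(\cP_0,B),\qquad\cM_2=\bigcup_{1\le i,j\le d}\cM(\cP_{ij},B)\supset\cM_1 .
\]
Thus $\cM_1$ consists of main-effect models, and $\cM_2$ also allows the second-order terms that involve either of two unspecified factors.

\begin{thm}\label{thm:lower}
Let $d\ge3$, $B\ge1$ and $0<\varepsilon\le1/2$. Let $\xi$ be any design with $n$ support points and arbitrary weights. The following hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(i)] Some logistic model in $\cM_1$ has $\Delta(\xi;M)\ge1-400\exp\{-(d-1)B/(16n)\}$.
\item[(ii)] If $\Delta(\xi;M)\le\varepsilon$ on $\cM_1$, then $n\ge c\,d\,(B+\min\{d,\varepsilon^{-2}\})$.
\item[(iii)] If $\Delta(\xi;M)\le\varepsilon$ on $\cM_2$, then $n\ge c\,dB\min\{d,\varepsilon^{-2}\}$.
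\end{enumerate}
\end{thm}

Parts (ii) and (iii) compare a trace with a Frobenius norm. This device goes back to Welch \cite{We}, and Bartel \cite{Ba} used it for two-sided discretization of a single function space. Here only one-sided inequalities are given, and the missing upper estimates come from varying the link.

\begin{proof}
Let $\omega(y)=e^y/(1+e^y)^2$ be the logistic weight, and let $\eta_t=B(x_1-t)$ with $t$ uniform on $[-1/2,1/2]$.
Every logistic model with predictor $\eta_t$ has $1/8\le\E\mu\le7/8$, and
\begin{equation}\label{eq:mass}
\int\omega(\eta_t)\dif F\ge\frac1{2B}\int_{-1/2}^{1/2}\omega(y)\dif y\ge\frac3{25B}.
\end{equation}
Given $H>0$, call a support point \emph{near} if $|\eta_t|\le H$ there, and let $n_t$ be the number of near points.
By Markov's inequality and $\omega(y)\le e^{-|y|}$, each of the bounds
\begin{equation}\label{eq:near}
n_t\le8Hn/B,\qquad\int_{|\eta_t|>H}\omega(\eta_t)\dif\xi\le8e^{-H}/B
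\end{equation}
fails with probability at most $1/4$.

\emph{Part (i).} Take $H=(d-1)B/(16n)$ and a value $t$ satisfying \eqref{eq:near}.
The linear forms in $x_2,\dots,x_d$ that vanish at all near points form a space of dimension at least $(d-1)/2$.
Take a basis of it with orthonormal coefficient vectors. The squares of these forms sum to at most $d-1$ on $\Omega$.
So one of them, $p$, has $\int\omega(\eta_t)p^2\dif\xi\le16e^{-H}/B$. By \eqref{eq:mass}, $\int\omega(\eta_t)p^2\dif F\ge1/(25B)$.
This proves (i).

In particular, $n\ge cdB$ under the hypothesis of (ii) or (iii). We may therefore assume below that $\varepsilon$ is smaller than a suitable absolute constant.

\emph{Preparation for (ii) and (iii).}
The signed measure $\nu=\xi-(1-\varepsilon)F$ has total mass $\varepsilon$. By hypothesis, $\int w(\eta)p^2\dif\nu\ge0$ for every model in the class and every $p$ in the span of its basis.
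Use the flat weights $2\pm y^2$ with the predictors $x_i$ and $(x_i\pm x_j)/2$. They give $|\int\eta^2p^2\dif\nu|\le2\int p^2\dif\nu$ for affine $p$. Hence, for affine $p$,
\begin{equation}\label{eq:moments}
\int x_a^2\dif\nu\le2\varepsilon,\qquad\int x_i^2x_a^2\dif\nu\le4\varepsilon,\qquad\Big|\int x_ix_jp^2\dif\nu\Big|\le4\int p^2\dif\nu .
\end{equation}

Choose disjoint sets $I,I'\subset\{2,\dots,d\}$ of size $s=\lfloor(d-1)/2\rfloor$, and let $v(x)=(x_ix_a)_{i\in I,a\in I'}$. For a positive function $\psi$ of $x_1$, write
\[
G=\frac9{\E\psi}\int\psi\,vv^\top\dif\xi=(1-\varepsilon)\mathrm{Id}+R,\qquad R=\frac9{\E\psi}\int\psi\,vv^\top\dif\nu .
\]
The matrix $R$ has $s\times s$ blocks $R_{ij}$, $i,j\in I$.
Suppose that subspaces $\mathcal W_i\subset\R^{I'}$ have total dimension at least $s^2/2$, and that the compression of $R_{ij}$ to $\mathcal W_i\times\mathcal W_j$ has operator norm at most $C_0\varepsilon$ for all $i,j$. Here $C_0$ is an absolute constant, and we may assume $(C_0+1)\varepsilon\le1/2$.
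The compression $G'$ of $G$ to $\bigoplus_i\mathcal W_i$ then satisfies
\[
\tr G'\ge s^2/4,\qquad\tr (G')^2\le2s^2+2C_0^2\varepsilon^2s^3 .
\]
Now $G'$ is a sum of positive semidefinite matrices of rank at most one, one for each support point.
If $n'$ of them have total trace at least $s^2/8$, then dropping the nonnegative cross terms and applying Cauchy--Schwarz gives $\tr(G')^2\ge s^4/(64n')$. Thus
\begin{equation}\label{eq:welch}
n'\ge c\,d\min\{d,\varepsilon^{-2}\}.
\end{equation}

\emph{Part (ii).} Take $\psi=1$. The matrix $(\int x_ax_b\dif\nu)_{a,b\in I'}$ is positive semidefinite with trace at most $2\varepsilon s$.
Its eigenvectors with eigenvalue at most $4\varepsilon$ span a space of dimension at least $s/2$. Take every $\mathcal W_i$ equal to this space.
Each block $R_{ij}$ is symmetric, so \eqref{eq:moments} allows $C_0=144$.
Apply \eqref{eq:welch} with $n'=n$, and combine it with $n\ge cdB$.

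\emph{Part (iii).} Take $\psi=\omega(\eta_t)$ and $H=\log4800$.
The function $w_0(y)=2-\int_{y-B/2}^{y+B/2}\omega$ is even, increases on $[0,\infty)$, and takes values in $[1,2]$.
The logistic distribution function has modulus at most one in the strip $|\operatorname{Im}y|\le1$, so Cauchy's estimate gives $|w_0^{(j)}|\le2\,j!$. Hence $w_0$ is a flat weight.

The average of $\omega(\eta_t)$ over $t$ equals $(2-w_0(Bx_1))/B$. We have $\int w_0(Bx_1)x_i^2x_a^2\dif\nu\ge0$ by hypothesis.
With \eqref{eq:moments}, this shows that the nonnegative quantity $\int\omega(\eta_t)|v|^2\dif\nu$ has mean at most $8\varepsilon s^2/B$.
Choose $t$ for which it is at most $32\varepsilon s^2/B$ and \eqref{eq:near} holds.
By \eqref{eq:mass}, $9/\E\psi\le75B$, and so $\tr R\le2400\varepsilon s^2$.

The logistic model based on $\cP_{ij}$ shows that the principal submatrix of $R$ on the blocks $i,j$ is positive semidefinite.
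Let $\mathcal W_i$ be spanned by the eigenvectors of $R_{ii}$ with eigenvalue at most $4800\varepsilon$. The total dimension is at least $s^2/2$, and Cauchy--Schwarz allows $C_0=4800$.
Since $|v|^2\le s^2$, the points that are not near contribute at most $600e^{-H}s^2=s^2/8$ to $\tr G'$.
So \eqref{eq:welch} holds with $n'=n_t\le8Hn/B$.
\end{proof}

\begin{cor}\label{cor:size}
For $i=1,2$, let $n_i$ be the least number of runs of a design with loss at most $\varepsilon$ on $\cM_i$.
For $d\ge3$, $B\ge1$, $0<\varepsilon\le1/2$ and $\delta>0$,
\[
c\,d\,(B+\min\{d,\varepsilon^{-2}\})\le n_1\le n_2,\qquad
c\,dB\min\{d,\varepsilon^{-2}\}\le n_2\le C(A,\delta)\,dB\,\varepsilon^{-2-\delta}.
\]
In particular, $n_1$ and $n_2$ have exact order $dB$ for each fixed $\varepsilon$.
\end{cor}
\begin{proof}
Use Theorem \ref{thm:lower}, and Theorem \ref{thm:upper} with $k=2$, $l=3d+1$ and $\gamma_0=1/(2+\delta)$.
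\end{proof}

\section{Analytical Examples}\label{sec:examples}
The following examples show that neither \eqref{eq:LD} nor independent sampling yields the order $dB$.
The kernel of \cite{LD} is $\prod_j[1+K_0(x_j,x_j')]$, where $K_0(x,x')=(|x|+|x'|-|x-x'|)/2$.
Expanding the product gives $D^2=\sum_JD_J^2$, where $D_J$ is the discrepancy for the kernel $\prod_{j\in J}K_0(x_j,x_j')$.
The squared seminorm of $f$ is $\sum_{J\ne\emptyset}\int(\partial_Jf(x_J,0))^2\dif x_J$.

\medskip\noindent\textbf{Example 1 (many factors).}
For first-order linear regression, $p^2=3x_1^2$ gives $V_M^2\ge24$.
We bound $D$ by the decomposition argument of \cite{NW}. The kernel of $D_J$ vanishes between different orthants, and an open orthant with no projected run contributes $12^{-|J|}$ to $D_J^2$.
If $s=\lfloor d/7\rfloor\ge1$ and $n\le2^{s-1}$, then
\[
D^2\ge\binom ds2^{s-1}12^{-s}\ge\frac12\Big(\frac76\Big)^s .
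\]
So $DV_M>1$ for every design with at most $2^{\lfloor d/7\rfloor-1}$ runs. For bounded $B$, Theorem \ref{thm:upper} gives any fixed loss on all of $\cM_2$ with $O(d)$ runs.

\medskip\noindent\textbf{Example 2 (large coefficients).}
Fix $d$, and take the first-order logistic model with $\eta=Bd^{-1/2}\sum_jx_j$.
The full mixed derivative of $\omega(\eta)/\E\omega(\eta)$ is $(B/\sqrt d)^d\omega^{(d)}(\eta)/\E\omega(\eta)$.
Since $\E\omega(\eta)\le C_d/B$ and $\E[\omega^{(d)}(\eta)^2]\ge c_d/B$, we get $V_M\ge c_dB^{d+1/2}$.
Next, $D_{\{1\}}$ is the $L^2$ distance between the distribution functions of $x_1$ under $\xi$ and $F$. A gap of length $b$ between runs contributes at least $b^3/48$ to its square, so $D^2\ge1/(6(n+1)^2)$.
Thus $DV_M<1$ forces $n\ge c_dB^{d+1/2}$, while Theorem \ref{thm:upper} needs $O(dB)$ runs.

\medskip\noindent\textbf{Example 3 (random designs).}
Let $\xi$ consist of $n$ independent uniform points, where $B\to\infty$ and $n=o(B\log B)$.
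Choose $H\to\infty$ with $H\le\log B$ and $Hn/B=o(\log B)$. Place $\lfloor B/(2H)\rfloor$ disjoint intervals of length $2H/B$ in $[-1/2,1/2]$.
Each contains no first coordinate of a run with probability $(1-H/B)^n=B^{-o(1)}$, and these events are pairwise negatively correlated.
By Chebyshev's inequality, the number of empty intervals is at least half its mean with probability tending to one.

Given that the interval with centre $t$ is empty, $\int\omega(\eta_t)\dif\xi$ has mean at most $2e^{-H}/B$.
Apply Markov's inequality to the sum of these integrals over the empty intervals. With probability tending to one, some centre has $\int\omega(\eta_t)\dif\xi\le e^{-H/2}/B$.
By \eqref{eq:mass}, the worst loss on $\cM_1$ tends to one in probability.
For fixed $d$, polygon designs therefore save at least a factor of order $\log B$ over independent sampling.

\section{Discussion}\label{sec:discussion}
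Order $d$ ellipses, with order $B$ runs on each, retain any fixed fraction of the L-efficiency of the uniform target on the model spaces $\cM_1$ and $\cM_2$. No design achieves this with a smaller order of runs.

The results have several limits.
Inequality \eqref{eq:LD} applies to arbitrary designs, kernels and bases, whereas Theorem \ref{thm:main} concerns polygon designs and polynomial bases.
For a fixed model and $n\to\infty$, low-discrepancy designs make \eqref{eq:LD} of order $1/n$ up to logarithms, which is faster than Theorem \ref{thm:upper}. Our exponent is nearly optimal on $\cM_2$ in the range $n\le cd^2B$.
The constants have not been optimized, and the factor $\eff_{\rm L}(F;M)$ is the same as in \cite{LD}.

Three questions remain open.
The first is whether the factor $\varepsilon^{-\delta}$ in Corollary \ref{cor:size} can be removed.
The second is whether the product bound of Theorem \ref{thm:lower}(iii) already holds for main-effect models.
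The third is the number of runs needed for the arcsine target. Theorem \ref{thm:main} and Proposition \ref{prop:disc} cover that target, but our proof of Proposition \ref{prop:var} relies on log-concavity.

\section*{Appendix}
\emph{Proof of Lemma \ref{lem:polygon}.}
Put $a=1/(K\Lambda)\le1$. Fix a smooth probability density $b$ that is supported on $[-1,1]$ and positive on $(-1,1)$, and let $b_a(\theta)=a^{-1}b(\theta/a)$.
Write $f=w(\eta_z)p_z^2$ and $f_\phi(\theta)=f(\theta)b_a(\theta-\phi)$ for $\theta\in\R$.
Call $\phi$ \emph{good} if it is within distance $a$ of some $\theta_0$ with $\lambda(\eta_z(\theta_0))\le K$.

Let $\phi$ be good and $|\theta-\phi|\le a$. Then $|\eta_z(\theta)-\eta_z(\theta_0)|\le2a\Lambda\le2$, so $|w^{(j)}|\le K^jw$ at $\eta_z(\theta)$ for $j\le r$.
Bernstein's inequality gives $|\eta_z^{(j)}|\le k^{j-1}\Lambda$ for $j\ge1$.
By the chain rule, $w(\eta_z(\theta))$ is within a factor $e$ of $w(\eta_z(\phi))$, and its $j$th derivative is at most $Ca^{-j}w(\eta_z(\phi))$ in absolute value.

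The function $v(s)=p_z(\phi+as)$ solves $\partial\prod_{j=1}^k(\partial^2+a^2j^2)v=0$. All solutions satisfy
\[
\max_{0\le j\le r}\ \max_{|s|\le1}|v^{(j)}(s)|^2\le C\int v^2b\dif s,
\]
uniformly in $a\in[0,1]$. Indeed, both sides are continuous and positive on the compact set formed by $a\in[0,1]$ and the unit vectors of initial data.
Leibniz's rule now gives $\int|f_\phi^{(r)}|\le Ca^{-r}\int f_\phi$. By the Euler--Maclaurin formula for compactly supported functions,
\[
\frac{2\pi}N\sum_{j\in\mathbb Z}f_\phi\Big(\frac{2\pi j}N\Big)\ge\int f_\phi-CN^{-r}\int|f_\phi^{(r)}|\ge\big(1-C(aN)^{-r}\big)\int f_\phi .
\]
The left side is nonnegative for every $\phi$, and its integral over $\phi\in[0,2\pi)$ is $\frac{2\pi}N\sum_{j=1}^Nf(2\pi j/N)$.
By periodicity, the integral of $\int f_\phi$ over the good $\phi\in[0,2\pi)$ is at least $\int_0^{2\pi}f\,\one\{\lambda(\eta_z)\le K\}\dif\theta$. The lemma follows. \qed

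\bigskip\noindent\emph{Proof of Proposition \ref{prop:var}.}
We use the inequalities of Carbery and Wright \cite{CW}. Under any log-concave law in any dimension, a nonzero polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:CW}
\|p\|_a\le C_{a,k}\|p\|_2\quad(1\le a<\infty),\qquad\PP(|p|\le s\|p\|_2)\le C_ks^{1/k}\quad(s>0).
\end{equation}
For an event $G$, choosing $s$ with $C_ks^{1/k}=\PP(G)/2$ gives
\begin{equation}\label{eq:remez}
\E[p^2\one_G]\ge c_k\,\PP(G)^{2k+1}\E p^2 .
\end{equation}
These inequalities apply to $F$ and to $F$ conditioned on a slab.

\begin{lem}\label{lem:slab}
Let $U=u^\top X$ have variance one, and let $\PP(U\ge|t_0|)\ge\kappa>0$.
For every interval $J\ni t_0$ and every polynomial $p$,
\[
c\min\{1,|J|\}\le\PP(U\in J)\le\min\{1,|J|\},\qquad\int_J\|S_{u,t}(p^2)(Z)\|_q\dif t\le C\,\E[p^2\one_J(U)].
\]
The constants depend only on $\kappa$, $q$ and the degree of $p$.
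\end{lem}
\begin{proof}
The density $f$ of $U$ is even and log-concave. A log-concave density of variance one is at most one \cite[Lemma 5.5]{LV}.
Put $\delta=\kappa/6$ and $t_1=|t_0|+3\delta$. Then $\PP(U\ge t_1)\ge\kappa/2$, while $\PP(U\ge2/\sqrt\kappa)\le\kappa/4$.
Hence $t_1\le2/\sqrt\kappa$ and $f(t_1)\ge\kappa^{3/2}/8$. This proves the first assertion.
Moreover, $\log f$ is concave and bounded on $[-t_1,t_1]$, so $f$ is $C$-Lipschitz on $[-t_1+\delta,t_1-\delta]$.

Let $W=\operatorname{Im}(u^\top Z)$ and fix $b\in(q-1,1)$. We claim that
\begin{equation}\label{eq:speed}
\E\big[|W|^{-b}\one_J(U)\big]\le C\,\PP(U\in J).
\end{equation}
If $|J|>\delta$, this holds because $W$ has density $f\le1$ and $\PP(U\in J)\ge c$.
Suppose $|J|\le\delta$. By Khintchine's representation of unimodal laws, $U$ has the law of $RX_1$, where $R>0$ is independent of $Z$ and has law $-2s\dif f(s)$.
The complex variables $u^\top Z$ and $RZ_1$ are rotation invariant and their real parts have the same law. So their characteristic functions agree.
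Given $R=s$ and $\operatorname{Re}(RZ_1)=t$, the imaginary part is $\sqrt{s^2-t^2}\cos\phi$ with $\phi$ uniform. Thus the left side of \eqref{eq:speed} equals
\[
\E|\cos\phi|^{-b}\int_J\int_{s>|t|}(s^2-t^2)^{-b/2}\,(-\mathrm df(s))\dif t .
\]
Use $s^2-t^2\ge(s-|t|)^2$, and the Lipschitz bound for $s\le|t|+\delta$. The inner integral is at most $C\int_0^\delta y^{-b}\dif y+\delta^{-b}f(0)\le C$. This proves \eqref{eq:speed}.

The sum defining $S_{u,t}$ has two terms. The change of variables in \eqref{eq:area} therefore gives
\[
\int_J(1+t^2)^{q-1}\|S_{u,t}(p^2)(Z)\|_q^q\dif t\le\E\big[\one_J(U)(1+U^2)^{q-1}|p|^{2q}|W|^{1-q}\big].
\]
Condition on $U\in J$. Every fixed conditional moment of $U$ is bounded: if $|J|\le\delta$ then $|U|\le t_1$, and otherwise \eqref{eq:CW} applies together with $\PP(U\in J)\ge c$.
Apply H\"older's inequality, with exponent $b/(q-1)>1$ on the last factor. By \eqref{eq:speed} and \eqref{eq:CW}, the right side is at most $C\,\PP(U\in J)\,\E[p^2\mid U\in J]^q$.
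Finally, $\int_J(1+t^2)^{-1}\dif t\le C\,\PP(U\in J)$. H\"older's inequality in $t$ yields
\[
\int_J\|S_{u,t}(p^2)(Z)\|_q\dif t\le C\,\PP(U\in J)^{\gamma}\,\PP(U\in J)^{1/q}\,\E[p^2\mid U\in J]=C\,\E[p^2\one_J(U)].\qedhere
\]
\end{proof}

In the rest of the proof, $p$ is in the span of $g$ and $\E[w(\eta)p^2]=1$.

\emph{Part (a).} By Lemma \ref{lem:slab} with $t_0=0$ and $J=\R$, the expression in braces in \eqref{eq:var} is at most $Cw^*\E p^2$.
Put $\rho=\E w(\eta)/w^*$. The event $\{w(\eta)\ge\rho w^*/2\}$ has probability at least $\rho/2$. So \eqref{eq:remez} gives $1\ge c\rho^{2k+2}w^*\E p^2$, which proves (a).

\emph{Part (b).} The bound $B_M\le CB$ follows from \eqref{eq:CW}.
For a flat model, $\lambda=A^2r$ is admissible and (a) applies. It remains to treat binary models.

\emph{Step 1: the weights.} Each of the three weights is log-concave, hence unimodal, and has an admissible $\lambda$ with
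\begin{equation}\label{eq:decay}
w(y)\lambda(y)^r\le Ce^{-|y|}.
\end{equation}
For the logit link, $(\log w)'=-\tanh(y/2)$, and we take $\lambda=C$.
For the probit link, $(\log w)'=-2y+H(y)-H(-y)$, where the normal hazard rate $H$ satisfies $H'=H(H-y)\in(0,1)$ \cite{Sa}. All derivatives of $\log w$ grow at most polynomially and $w$ has Gaussian decay, so we take $\lambda=C(1+|y|)^C$.
For the complementary log-log link, put $v=e^y$. Then $w=v^2/(e^v-1)$ and $(\log w)'=2-v/(1-e^{-v})$. This function decreases, and it and its derivatives in $y$ are $O(1+v)$, so we take $\lambda=C(1+e^y)$.

\emph{Step 2: the slabs.} The condition on $\E\mu$ gives $\PP(\eta\ge-C)\ge1/(2A)$ and $\PP(\eta\le C)\ge1/(2A)$.
By Chebyshev's inequality for $\eta_2$, there is a constant $C_1$ with $\PP(\eta_1\ge-C_1)\ge1/(4A)$ and $\PP(\eta_1\le C_1)\ge1/(4A)$.
Let $y_0$ be the point of $[-C_1,C_1]$ nearest to $\E\eta_1$. Then
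\[
\eta_1=y_0+\sigma(U-t_0),\qquad\sigma\ge0,
\]
with $U$ and $t_0$ as in Lemma \ref{lem:slab} for $\kappa=1/(4A)$. If $\eta_1$ is constant, take $\sigma=t_0=0$ and any $u$ with $\var(U)=1$.
We use this $u$ in \eqref{eq:var}.
Put $J_0=\emptyset$ and $J_i=\{t:\sigma|t-t_0|\le i\}$ for $i\ge1$. By the lemma, $\PP(U\in J_i)\le Ci\,\PP(U\in J_1)$.

\emph{Step 3: the term $\eta_2$ on a slab.} We have $S_{u,t}(\eta_2^2)(z)\le\max_\theta\eta_2(x_z(\theta))^2\,S_{u,t}1(z)$.
Also $\max_\theta|\eta_2(x_z(\theta))|\le C\int_0^{2\pi}|\eta_2(x_z(\theta))|\dif\theta$. By Jensen's inequality and \eqref{eq:CW}, $\|\max_\theta\eta_2(x_Z(\theta))^2\|_{1/\gamma}\le C$.
Now \eqref{eq:area}, H\"older's inequality and Lemma \ref{lem:slab} for the constant polynomial give
\begin{equation}\label{eq:trace}
\E[\eta_2^2\mid U\in J_i]\le C\qquad(i\ge1).
\end{equation}
Given $U\in J_1$, the event $\{|\eta_2|\le C\}$ therefore has probability at least $1/2$, and $w(\eta)\ge c$ on it.
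Apply \eqref{eq:remez} conditionally on $U\in J_1$, and then conditionally on $U\in J_i$. We obtain
\begin{equation}\label{eq:growth}
\E[p^2\one_{J_1}(U)]\le C,\qquad\E[p^2\one_{J_i}(U)]\le Ci^{2k+1}.
\end{equation}

\emph{Step 4: summation.} Let $\tilde p=p\,(1+\eta_2^2)^{k+1}$, a polynomial whose degree is bounded in terms of $k$.
If $U\in J_i\setminus J_{i-1}$, then $i\le C(1+|\eta|)(1+|\eta_2|)$. So by \eqref{eq:decay}, on this set,
\[
w(\eta)\lambda(\eta)^rp^2+\sqrt{w(\eta)}\,p^2\le Ce^{-|\eta|/2}p^2\le Ci^{-4(k+1)}\tilde p^{\,2}.
\]
Since $w$ is bounded and $\one\{w>\tau\}\le\sqrt{w/\tau}$,
\[
\int_0^\infty\big\|S_{u,t}\big(p^2\one\{w(\eta)>\tau\}\big)(Z)\big\|_q\dif\tau\le C\,\big\|S_{u,t}\big(\sqrt{w(\eta)}\,p^2\big)(Z)\big\|_q .
\]
By Lemma \ref{lem:slab}, the expression in braces in \eqref{eq:var} is thus at most
\[
C\sum_{i\ge1}i^{-4(k+1)}\,\E[\tilde p^{\,2}\one_{J_i}(U)].
\]
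Cauchy--Schwarz, \eqref{eq:CW} and \eqref{eq:trace}, all conditional on $U\in J_i$, give $\E[\tilde p^{\,2}\one_{J_i}(U)]\le C\,\E[p^2\one_{J_i}(U)]$.
By \eqref{eq:growth}, the sum is at most $C\sum_{i\ge1}i^{-2k-3}\le C$. Hence $\cV_M\le C$. \qed

\end{document}
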